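# Calibrating sufficiently with many classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two classes, the grouping loss of a score is determined by the class-weighted Bayes errors it attains. We establish how well such errors control grouping loss when there are $K\ge 3$ classes. Suppose that replacing the features by a score raises the Bayes error by at most $\delta$, whatever the prior class probabilities. Then the logarithmic grouping loss is at most $\delta\log(K/\delta)+2\delta$, which is a Fano inequality for excess error. The Brier grouping loss is $O(\delta\log K)$, and the loss in any bounded decision problem is $O(\sqrt{\delta\log K})$. All three bounds are of the best possible order, and a version of the first holds for arbitrary outcome spaces. We also give a multi-class probing reduction whose regret ratio is optimal up to a constant. Finally, we characterise the scoring rules to which the binary theory extends without loss. The logarithmic and spherical scores are among them, but the Brier score is not.

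## 1 Introduction

A probabilistic classifier is often built in two steps. The features are compressed into a score or a learned representation, and the result is then calibrated. Information discarded in the first step cannot be recovered in the second. Its cost is the grouping loss (Kull and Flach, 2014).

For two classes, Tasche (2021) explained how this loss is governed by ordinary classification problems. A score is sufficient if and only if it preserves the Bayes error for all class weights. Its grouping loss is twice the area between two Brier curves. Moreover, the probing reduction of Langford and Zadrozny (2005) turns good class-weighted classifiers into a good estimator of the posterior probability.

Many classifiers have thousands of classes, and their representations are judged mainly by error rates. We therefore ask whether a representation that is almost as accurate as the full features, for all class weights, must be almost sufficient. Exact sufficiency can be checked one pair of classes at a time (Halmos and Savage, 1949). For approximate sufficiency, this approach loses a factor of the order of the number of classes $K$ (Example 2.3). We show that the factor becomes $\log K$ when all classes are weighted at once, and that it cannot be reduced further.

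We draw on three lines of earlier work:

- Mixtures of class-weighted errors, and the representation of the logarithmic score as such a mixture (Brümmer, 2010; see also Ferrer and Ramos, 2024).
- Estimation of multi-class probabilities from class-weighted classifiers (Wu, Zhang and Liu, 2010).
- Maxima of randomly weighted coordinates, as used in extreme value theory and in sampling (Molchanov, 2008; Ressel, 2013; Maddison, Tarlow and Minka, 2014).

The contributions of this paper are the following:

- We determine the largest logarithmic grouping loss, Brier grouping loss and decision loss that are compatible with an excess Bayes error of $\delta$. The first is found up to an additive $O(\delta)$, the other two up to universal factors (Theorems 3.1 and 3.2).
- We extend the logarithmic bound to arbitrary outcome spaces, with $K$ replaced by an effective number of classes (Theorem 3.3).
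- We construct probing predictors for $K$ classes in closed form, and show that no method based on class weights has a better regret ratio, up to a constant (Theorem 4.4 and Corollary 4.5). A variant needs a number of classifiers that does not depend on $K$ (Proposition 4.6).
- We identify the scoring rules that respect dominance in class-weighted error. They are also exactly the rules that admit lossless probing (Theorem 5.2).

Section 2 introduces the setting. Sections 3, 4 and 5 treat approximate sufficiency, probing and the multi-class analogue of Brier curves. Section 6 concludes. The longer proofs are in Appendix A.

## 2 Setting the scene

All results are at population level, and information is described by $\sigma$-fields.

### 2.1 Notation and setting

**Assumption 2.1.** On a probability space $(\Omega,\mathcal A,P)$, the class label $Y$ takes values in $\{1,\dots,K\}$, with $\pi_j=P[Y=j]>0$ for all $j$. Two sub-$\sigma$-fields $\mathcal G$ and $\mathcal H$ of $\mathcal A$ are given.

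**Interpretation**

- $\mathcal H$ is the information in the features.
- $\mathcal G$ is the information in a score or representation. Usually $\mathcal G\subset\mathcal H$, but we say so whenever nesting is needed.

We write $\Delta$ for the set of probability vectors in $\mathbb R^K$, $\Delta^\circ$ for its strictly positive elements and $\mathbf e_j$ for its vertices. The vector of posterior probabilities is $\Psi_{\mathcal H}=(P[Y=j\mid\mathcal H])_{j\le K}$, and $\Psi_{\mathcal G}$ is defined likewise. Logarithms are natural, and
$$\operatorname{Ent}(p)=-\sum_j p_j\log p_j,\qquad \operatorname{KL}(p\,\|\,q)=\sum_j p_j\log\frac{p_j}{q_j}.$$

### 2.2 Calibration loss and grouping loss

For $\mathcal G\subset\mathcal H$, the *Brier* and *logarithmic grouping losses* are
$$GL_2=E\|\Psi_{\mathcal H}-\Psi_{\mathcal G}\|_2^2,\qquad GL_{\log}=E[\operatorname{Ent}(\Psi_{\mathcal G})]-E[\operatorname{Ent}(\Psi_{\mathcal H})].$$
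Each vanishes if and only if $\Psi_{\mathcal G}=\Psi_{\mathcal H}$ almost surely, that is, if $\mathcal G$ is *sufficient* for $\mathcal H$. For any $\mathcal G$-measurable $Z$ with values in $\Delta$, the tower property gives
$$\begin{aligned}
E\|\Psi_{\mathcal H}-Z\|_2^2&=GL_2+E\|\Psi_{\mathcal G}-Z\|_2^2,\\
E[\operatorname{KL}(\Psi_{\mathcal H}\|Z)]&=GL_{\log}+E[\operatorname{KL}(\Psi_{\mathcal G}\|Z)].
\end{aligned}\tag{1}$$
The left-hand sides are the *calibration losses* of $Z$. See Charpentier and Fernandes Machado (2026) for such decompositions under general proper losses.

### 2.3 Class-weighted Bayes loss

For class weights $c\in[0,\infty)^K$ and $p\in[0,\infty)^K$, let
$$B_c(p)=\sum_j c_jp_j-\max_j c_jp_j .$$
Denote by $h_p(c)$ the smallest index at which the maximum is attained.

**Definition 2.2.** The *class-weighted mean loss* of a classifier $h:\Omega\to\{1,\dots,K\}$ is $L(h,c)=E[c_Y\mathbf 1_{\{h\ne Y\}}]$. Its minimum over the $\mathcal H$-measurable classifiers is attained by $h_{\Psi_{\mathcal H}}(c)$ and equals
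$$L^*_{\mathcal H}(c)=E[B_c(\Psi_{\mathcal H})].$$
The *error gap* of $\mathcal G$ relative to $\mathcal H$ is
$$\operatorname{gap}(\mathcal G,\mathcal H)=\sup_{c\ne0}\frac{L^*_{\mathcal G}(c)-L^*_{\mathcal H}(c)}{c\cdot\pi}.$$

The ratio $L(h,c)/(c\cdot\pi)$ is the error rate of $h$ after the priors have been shifted to $c_j\pi_j/(c\cdot\pi)$. Hence the error gap is the largest increase in Bayes error under any prior probability shift. It lies in $[0,1]$ and depends only on the class-conditional distributions.

For $K=2$, the map $t\mapsto L^*_{\mathcal H}(1-t,t)$ is the Brier curve of the posterior probability. Propositions 2.4 and 4.1 of Tasche (2021) then give $GL_2\le2\operatorname{gap}(\mathcal G,\mathcal H)$. With many classes, binary Brier curves can miss a large grouping loss.

**Example 2.3.** Let $Y$ be uniform and, given $Y$, let $Y'$ be uniform on the other classes. Let $\mathcal G$ be generated by the unordered pair $\{Y,Y'\}$, and let $\mathcal H=\sigma(Y,Y')$. Then $GL_2=1/2$.

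Consider the binary problem of class $j$ against another class, or against the pooled remaining classes. The rule 'predict $j$ if it belongs to the pair' has error rate at most $1/(K-1)$, whatever the two prior probabilities. ∎

## 3 Approximate sufficiency

### 3.1 Finitely many classes

A *bounded decision problem* consists of a finite set of actions and losses $\ell(d,j)\in[0,1]$ for action $d$ and class $j$. Its Bayes risk given $\mathcal H$ is
$$R_{\mathcal H}=E\Big[\min_d\sum_j\ell(d,j)\,\Psi_{\mathcal H,j}\Big].$$

**Theorem 3.1.** *Under Assumption 2.1, let $K\ge3$, $0<\delta\le1$ and $\operatorname{gap}(\mathcal G,\mathcal H)\le\delta$. Then*
$$E[\operatorname{Ent}(\Psi_{\mathcal G})]-E[\operatorname{Ent}(\Psi_{\mathcal H})]\le\delta\log\frac K\delta+2\delta.\tag{2a}$$
*If in addition $\mathcal G\subset\mathcal H$, then*
$$GL_2\le E\|\Psi_{\mathcal H}-\Psi_{\mathcal G}\|_1^2\le8e\,\delta\log K,\tag{2b}$$
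*and every bounded decision problem satisfies*
$$R_{\mathcal G}-R_{\mathcal H}\le\sqrt{2e\,\delta\log K}.\tag{2c}$$

*Proof.* Call a probability measure $\mu$ on $(0,\infty)^K$ a *weight law* if $\int c_j\,d\mu=1$ for all $j$. Put
$$V_\mu(p)=\int\max_jc_jp_j\;\mu(dc).$$
Both posterior vectors have mean $\pi$, and $\int c\cdot\pi\,d\mu=1$. Therefore
$$E[V_\mu(\Psi_{\mathcal H})]-E[V_\mu(\Psi_{\mathcal G})]=\int\big(L^*_{\mathcal G}(c)-L^*_{\mathcal H}(c)\big)\,\mu(dc)\le\delta.\tag{3}$$

Corollary 4.2 below, with $a=\delta$, provides a weight law and a number $\lambda\le\log(K/\delta)+1$ such that $\lambda V_\mu+\operatorname{Ent}$ takes its values in an interval of length $\delta$. By (3), the left-hand side of (2a) is at most $\lambda\delta+\delta$.

Lemma 4.3 below provides a weight law with $V_\mu(q)=q\cdot\nabla V_\mu(q)$ and
$$\|p-q\|_1^2\le8e\log K\,\big(V_\mu(p)-p\cdot\nabla V_\mu(q)\big),\qquad p,q\in\Delta.$$
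Insert $p=\Psi_{\mathcal H}$ and $q=\Psi_{\mathcal G}$. If $\mathcal G\subset\mathcal H$, the tower property gives $E[\Psi_{\mathcal H}\cdot\nabla V_\mu(\Psi_{\mathcal G})]=E[V_\mu(\Psi_{\mathcal G})]$. So (3) implies (2b).

Finally, the function $p\mapsto\min_d\sum_j\ell(d,j)p_j$ changes by at most $\frac12\|p-q\|_1$ between $p$ and $q$ in $\Delta$. Hence (2c) follows from (2b) and Jensen's inequality. ∎

None of the three bounds can be improved in order.

**Theorem 3.2.** *Let $K\ge3$ and $0<\delta\le1$. Each of the following holds for some problem with uniform priors, $\mathcal G\subset\mathcal H$ and $\operatorname{gap}(\mathcal G,\mathcal H)\le\delta$.*

*(i) $GL_{\log}\ge\delta\log(K/\delta)-\delta/2$.*

*(ii) $GL_2\ge\frac1{200}\min(1,\delta\log K)$. In the same problem, classification with a reject option of cost $1/2$ has*
$$R_{\mathcal G}-R_{\mathcal H}\ge\tfrac1{29}\sqrt{\min(1,\delta\log K)}.$$

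The proof is given in Appendix A.1.

Comments on Theorems 3.1 and 3.2:

- If $Y$ is $\mathcal H$-measurable, the error gap is the Bayes error of $\mathcal G$ under the least favourable prior. In that case (2a) follows from Fano's inequality, and (i) uses its familiar extremal example. Theorem 3.1 says that essentially the same bound holds when $\mathcal H$ itself is arbitrarily noisy.
- A single prior would not be enough. The $\sigma$-field generated by the Bayes classifier has no excess error at the original prior, but its grouping loss can be large.
- The error gap does not depend on $\pi$, so (2c) bounds the deficiency of Le Cam (1964). With two classes, the deficiency is determined by testing problems and is linear in the error gap (Torgersen, 1991). By (ii), the square root is unavoidable as soon as $K=3$.
- A small deficiency implies a small entropy difference, by continuity of conditional entropy (Alhejji and Smith, 2020). That argument cannot yield (2a), because (ii) shows that the deficiency may be much larger than $\delta$.
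- Györfi, Linder and Walk (2023) proved bounds in the opposite direction, from information loss to excess risk.
- The factor $\log K$ is needed in (2b) although the Brier score is bounded uniformly in $K$. A representation can be within $1/\log K$ of the Bayes error under every prior and still have Brier grouping loss of at least $1/200$.

### 3.2 General outcomes

Definition 3.1 of Tasche (2021) allows sufficiency with respect to an arbitrary $\sigma$-field of target events. Accordingly, in this subsection $Y$ takes values in any measurable space and has distribution $Q$.

Assume that for $\mathcal F\in\{\mathcal G,\mathcal H\}$ the conditional distribution of $Y$ given $\mathcal F$ has a jointly measurable $Q$-density $\psi_{\mathcal F}(\omega,y)$. For all $y$ outside a $Q$-null set, which we discard, $\psi_{\mathcal F}(\cdot,y)$ has mean one and is the $P$-density on $\mathcal F$ of the distribution of class $y$. The Bayes accuracy among distinct outcomes $y_1,\dots,y_n$ with priors $w_1,\dots,w_n$ is therefore
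$$E\big[\max_iw_i\,\psi_{\mathcal F}(\cdot,y_i)\big].$$
Let $\operatorname{gap}(\mathcal G,\mathcal H)$ be the supremum, over all such finite problems, of the accuracy for $\mathcal H$ minus the accuracy for $\mathcal G$. This agrees with Definition 2.2 when there are finitely many classes. Put
$$I_{\mathcal F}=E\int\psi_{\mathcal F}\log\psi_{\mathcal F}\,dQ,\qquad M=E\int\psi_{\mathcal H}^2\,dQ.$$
Thus $I_{\mathcal F}$ is the mutual information between $Y$ and $\mathcal F$. The number $M$ acts as an effective number of classes. With $K$ classes it satisfies $1\le M\le K$.

**Theorem 3.3.** *If $M<\infty$ and $\operatorname{gap}(\mathcal G,\mathcal H)\le\delta$ for some $\delta\in(0,1]$, then*
$$I_{\mathcal H}-I_{\mathcal G}\le\delta\log\frac M{\delta^2}+5\delta .$$

The proof is given in Appendix A.3. For nested $\sigma$-fields, the left-hand side is the logarithmic grouping loss. So accuracy in picking the true outcome from finite weighted lists of candidates controls sufficiency also for continuous or structured outcomes.

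## 4 Multi-class probing

Theorem 3.1 concerns the perfectly calibrated version of a score. Suppose now that we only have one classifier for each weight vector. The classifiers may have been trained separately and may contradict one another. We show that they can be combined, without further calibration, with the same guarantees.

### 4.1 Preliminaries

Let $\gamma$ be Euler's constant and define
$$\lambda(z)=\int_z^\infty\frac{1-e^{-t}}{t^2}\,dt=\frac{1-e^{-z}}z+\int_z^\infty\frac{e^{-t}}t\,dt,\qquad z>0.$$
The function $\lambda(z)+\log z$ tends to $1-\gamma$ as $z\downarrow0$. Its derivative $(z-1+e^{-z})/z^2$ lies in $[0,1/2]$. Hence
$$0\le\lambda(z)-\log(1/z)-(1-\gamma)\le z/2.\tag{4}$$

The next lemma expresses relative entropy as the expected accuracy in a random classification problem. The approximation error depends neither on the density nor on the outcome space.

**Lemma 4.1.** *Let $Q$ be a probability measure, $\psi$ a probability density with respect to $Q$, and $a>0$. Let $(s_i,y_i)_i$ be a Poisson process with intensity $ds\otimes Q$, where $s\in(0,\infty)$. Define*
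$$W_a(\psi)=E\Big[\sup_i\frac{\psi(y_i)}{\max(s_i,a)}\Big].$$
*Then, with $\kappa_a=\log(1/a)+1-\gamma$,*
$$\int\psi\log\psi\,dQ+\kappa_a\;\le\;W_a(\psi)\;\le\;\int\psi\log\psi\,dQ+\kappa_a+a .$$

The proof is given in Appendix A.2. Without the cap at $a$, this is the Poisson race of Maddison et al. (2014) and Li and El Gamal (2018). For finitely many classes, the limit $a\downarrow0$ corresponds to the representation of the logarithmic score by Brümmer (2010). The class weights in that representation have infinite mean, so they cannot be used in (3).

From now on, $\xi_1,\dots,\xi_K$ are independent standard exponential variables.

**Corollary 4.2.** *Let $0<a\le1$ and $\lambda=\lambda(a/K)$. The distribution $\mu_a$ of the vector with components*
$$c_j=\frac1{\lambda\max(\xi_j,a/K)}$$
*is a weight law. Moreover, $\lambda\le\log(K/a)+1$, and with $\kappa=\log(K/a)+1-\gamma$,*
$$\kappa\le\lambda V_{\mu_a}(p)+\operatorname{Ent}(p)\le\kappa+a,\qquad p\in\Delta.\tag{5}$$

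*Proof.* Integrating the tail probabilities gives $E[1/\max(\xi_j,z)]=\lambda(z)$. The bound on $\lambda$ follows from (4). Apply Lemma 4.1 with $Q$ uniform and $\psi=Kp$. Only the first point of each class matters, and the first points occur at independent times distributed as $K\xi_j$. Thus $W_a(\psi)=\lambda V_{\mu_a}(p)$, while $\int\psi\log\psi\,dQ=\log K-\operatorname{Ent}(p)$. ∎

**Lemma 4.3.** *Let $K\ge3$ and $\alpha=1+1/\log K$. The distribution $\mu_F$ of the vector with components*
$$c_j=\xi_j^{-1/\alpha}\big/\,\Gamma(1-1/\alpha)$$
*is a weight law, and $V_{\mu_F}(p)=\|p\|_\alpha$. The gradient $\nabla V_{\mu_F}(q)$ has components $(q_j/\|q\|_\alpha)^{\alpha-1}$, and*
$$\|p-q\|_1^2\le8e\log K\,\big(\|p\|_\alpha-p\cdot\nabla V_{\mu_F}(q)\big),\qquad p,q\in\Delta.\tag{6}$$

The proof is given in Appendix A.4. The formula for $V_{\mu_F}$ is the classical max-stability of the Fréchet distribution. The choice of $\alpha$ is familiar from $p$-norm algorithms (Gentile, 2003).

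### 4.2 Main result

Let $h(c,\omega)\in\{1,\dots,K\}$ be measurable with respect to the product of the Borel $\sigma$-field and $\mathcal H$. For a weight law $\mu$, define the *average regret* and the *weighted votes* by
$$r=\int\big(L(h(c,\cdot),c)-L^*_{\mathcal H}(c)\big)\,\mu(dc),\qquad g_j(\omega)=\int c_j\mathbf 1_{\{h(c,\omega)=j\}}\,\mu(dc).$$
Since $\int c\cdot\pi\,d\mu=1$, the number $r$ is an average of excess error rates under shifted priors.

**Theorem 4.4.** *Under Assumption 2.1, let $K\ge3$.*

*(i) For $\mu=\mu_F$, let $Z_j=g_j^{\log K}\big/\sum_kg_k^{\log K}$. Then*
$$E\|\Psi_{\mathcal H}-Z\|_2^2\le E\|\Psi_{\mathcal H}-Z\|_1^2\le8e\,r\log K.$$

*(ii) For $\mu=\mu_a$, let $Z_j=e^{\lambda g_j}\big/\sum_ke^{\lambda g_k}$ with $\lambda=\lambda(a/K)$. Then*
$$E[\operatorname{KL}(\Psi_{\mathcal H}\|Z)]\le r\Big(\log\frac Ka+1\Big)+a.$$

*Proof.* Write $\Psi=\Psi_{\mathcal H}$. The definitions imply
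$$p\cdot g\le V_\mu(p)\ \text{ for all }p\in[0,\infty)^K,\qquad r=E[V_\mu(\Psi)-\Psi\cdot g].\tag{7}$$

(i) Let $\alpha^*=1+\log K$ be the exponent conjugate to $\alpha$. The first part of (7) gives $\|g\|_{\alpha^*}\le1$, and $g\ne0$ because all weights are positive. The vector $\nabla V_{\mu_F}(Z)$ is proportional to $g$ and has $\alpha^*$-norm one. Thus it equals $g/\|g\|_{\alpha^*}$ and dominates $g$ in each component. By (6),
$$\|\Psi-Z\|_1^2\le8e\log K\,\big(\|\Psi\|_\alpha-\Psi\cdot g\big).$$
Taking expectations proves the claim.

(ii) By (7) and (5),
$$\log\sum_ke^{\lambda g_k}=\max_{p\in\Delta}\big(\lambda\,p\cdot g+\operatorname{Ent}(p)\big)\le\kappa+a.$$
The lower bound in (5) then gives
$$\operatorname{KL}(\Psi\|Z)\le-\operatorname{Ent}(\Psi)-\lambda\Psi\cdot g+\kappa+a\le\lambda\big(V_{\mu_a}(\Psi)-\Psi\cdot g\big)+a.$$
Taking expectations completes the proof. ∎

**Corollary 4.5.** *For all $K\ge3$ and $0<\delta\le1$, there are a problem and a family of classifiers, each with excess error rate at most $\delta$ at its own weights, with the following property. Every $\Delta$-valued $Z$ that is measurable with respect to the predictions of the whole family satisfies*
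$$E\|\Psi_{\mathcal H}-Z\|_2^2\ge\tfrac1{200}\min(1,\delta\log K).$$
*The corresponding statement for the logarithmic calibration loss holds with the lower bound $\delta\log(K/\delta)-\delta/2$.*

*Proof.* In the problems of Theorem 3.2, take $h(c,\cdot)=h_{\Psi_{\mathcal G}}(c)$. Then $Z$ is $\mathcal G$-measurable, and (1) applies. ∎

The ratio $\log K$ therefore cannot be avoided by choosing other class weights, by choosing them adaptively, or by recalibrating the combined predictions. Nearly the same ratio is achieved by a plain vote among finitely many classifiers.

**Proposition 4.6.** *Let $m\ge1$, $a=m^{-1/2}$ and $\mu=\mu_a$. Draw $c^{(1)},\dots,c^{(m)}$ from $\mu$, independently of each other and of the instance. Let $Z_j$ be the fraction of the classifiers $h(c^{(i)},\cdot)$ that predict $j$. With the expectation taken also over the draws,*
$$E\|\Psi_{\mathcal H}-Z\|_2^2\le96\big(1+\log(K\sqrt m)\big)\,r+\frac5m.$$

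The proof is given in Appendix A.5.

**Remark 4.7.** Comments on earlier reductions:

1. For $K=2$, the average of the classifiers is the probing predictor of Langford and Zadrozny (2005), in the form given by Tasche (2021, Theorem 4.2). Proposition 4.6 keeps this form and changes the distribution of the weights.
2. Wu et al. (2010) train class-weighted classifiers on a grid of the simplex and recover probabilities from their predictions. The size of such a grid grows rapidly with $K$. In Proposition 4.6 the number of classifiers depends only on the desired accuracy.
3. Reductions to binary regression (Beygelzimer et al., 2009; Langford, 2010) use a different kind of base learner. Corollary 4.5 does not apply to them, nor to methods whose weights depend on the features.

## 5 Cost surfaces

We call $c\mapsto L^*_{\mathcal H}(c)$ the *cost surface* of $\mathcal H$. It is the multi-class counterpart of the Brier curve.

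With two classes, proper scoring rules are mixtures of class-weighted errors (Schervish, 1989). A lower Brier curve then means a better expected score under all of them. With more classes, no comparably simple family generates all proper scoring rules; see the discussion in Ehm et al. (2016). We now determine the rules for which the binary theory remains exactly valid.

### 5.1 Definition and characterisation

**Definition 5.1.** A *regular score* is a function $S:\Delta\times\{1,\dots,K\}\to[0,\infty]$ with the following properties, where $0\cdot\infty=0$.

- Each $S(\cdot,j)$ is lower semicontinuous on $\Delta$, and finite and continuous on $\Delta^\circ$.
- The *entropy* $F(p)=\sum_jp_jS(p,j)$ is finite and continuous on $\Delta$ and vanishes at the vertices.
- $S$ is strictly proper: $\sum_jp_jS(q,j)>F(p)$ whenever $q\ne p$.

A *mixing measure* is a Borel measure $\mu$ on $\Delta\setminus\{\mathbf e_1,\dots,\mathbf e_K\}$ with $\int(1-\max_jc_j)\,d\mu<\infty$. It may have infinite mass.

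We extend $F$ to $[0,\infty)^K$ by positive homogeneity. For $I\subset\{1,\dots,K\}$, $t\in(0,\infty)^I$ and $x\in[0,\infty)^K$, let
$$D_{I,t}F(x)=\sum_{J\subset I}(-1)^{|J|}F\Big(x+\sum_{j\in J}t_j\mathbf e_j\Big).$$
For a mixing measure $\mu$ and a measurable map $h:\Delta\to\{1,\dots,K\}$, let
$$\ell_\mu(h,j)=\int c_j\mathbf 1_{\{h(c)\ne j\}}\,\mu(dc).$$

**Theorem 5.2.** *For a regular score $S$, the following statements are equivalent.*

*(i) In every setting satisfying Assumption 2.1 with $L^*_{\mathcal H}(c)\le L^*_{\mathcal G}(c)$ for all $c$, it holds that $E[F(\Psi_{\mathcal H})]\le E[F(\Psi_{\mathcal G})]$.*

*(ii) $D_{I,t}F(x)\ge0$ for all $x$, $t$ and $I$ with $|I|\ge2$.*

*(iii) There is a mixing measure $\mu$ with $S(q,j)=\ell_\mu(h_q,j)$ for all $q\in\Delta^\circ$ and all $j$.*

*(iv) There is a mixing measure $\mu$ such that for every measurable $h$, some $z\in\Delta$ satisfies*
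$$S(z,j)-S(q,j)\le\ell_\mu(h,j)-\ell_\mu(h_q,j)\qquad\text{for all }q\in\Delta^\circ\text{ and all }j.$$

*The measure in (iii) is unique.*

The proof is given in Appendix A.6.

- Statement (iv) describes lossless probing. The predictions of any family of classifiers can be replaced by a single probability vector. Its excess score over any benchmark $q$ is at most the integrated excess loss of the classifiers. The benchmark need not be the true posterior.
- For finite mixing measures, the equivalence of (ii) and (iii) is in substance the characterisation of stable tail dependence functions by Ressel (2013); see also Molchanov (2008). Our proof adapts the construction of exponent measures from that theory. It imposes no first-order condition and so covers unbounded scores.
- The implication from (iii) to (iv) is related to the domination of incoherent forecasts by coherent ones (Predd et al., 2009).

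### 5.2 Application

If $F$ is smooth on $(0,\infty)^K$, condition (ii) is equivalent to $(-1)^{|I|}\partial_IF\ge0$ for $|I|\ge2$. Here $\partial_I$ differentiates once in each coordinate of $I$.

- For the logarithmic score, $(-1)^{|I|}\partial_IF(x)=(|I|-2)!\,\|x\|_1^{1-|I|}>0$. This agrees with the representation of Brümmer (2010).
- The pseudospherical score of order $\alpha>0$, $\alpha\ne1$, has entropy $F(x)=(\|x\|_1-\|x\|_\alpha)/(\alpha-1)$. Differentiation gives
$$(-1)^{|I|}\partial_IF(x)=\|x\|_\alpha^{1-|I|\alpha}\prod_{j\in I}x_j^{\alpha-1}\prod_{i=2}^{|I|-1}(i\alpha-1).$$
For $K\ge3$, the statements of Theorem 5.2 thus hold exactly when $\alpha\ge1/2$. This includes the spherical score, for which $\alpha=2$.
- The Brier score has entropy $F(x)=\|x\|_1-\|x\|_2^2/\|x\|_1$. It violates (ii) for every $K\ge3$, as the next example shows after appending zero coordinates.

**Example 5.3.** Let $K=3$. Let $\mathcal G$ and $\mathcal H$ each be generated by a partition into two cells. The joint probabilities of cells and classes, multiplied by 6, are as follows.

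| | first cell | second cell |
|---|---|---|
| $\mathcal G$ | $(0,0,2)$ | $(1,1,2)$ |
| $\mathcal H$ | $(1,0,2)$ | $(0,1,2)$ |

For all weights $c$,
$$6L^*_{\mathcal H}(c)=\min(c_1,2c_3)+\min(c_2,2c_3)\le c_1+c_2+2c_3-\max(c_1,c_2,2c_3)=6L^*_{\mathcal G}(c).$$
Yet the expected Brier score of $\Psi_{\mathcal H}$ is $4/9$, while that of $\Psi_{\mathcal G}$ is $5/12$. A calibrated classifier can therefore be at least as accurate as another under every prior shift and still have the worse Brier score. ∎

### 5.3 Recommendation

With many classes, a representation should be assessed under shifts of all the priors at once. Example 2.3 shows that Brier curves for single classes or pairs of classes can be misleading.

It is not necessary to search for the worst shift. The proof of (2a) uses only the average gap under the weights of Corollary 4.2, and these are easy to simulate. Nor does (2a) require nesting, so it can be used to compare two competing representations directly.

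To summarise a cost surface by one number, a score covered by Theorem 5.2 should be used, such as the logarithmic or the spherical score.

## 6 Conclusions

Error rates under prior probability shift control sufficiency for any number of classes, at a price that is logarithmic in that number. We have determined this price for the logarithmic grouping loss, the Brier grouping loss and general bounded decision problems. We have not determined the best universal constants, or the exact coefficient of the term of order $\delta$ in (2a).

The same logarithmic factor is the optimal regret ratio for probing with class weights, and explicit voting rules attain it. The exact form of the binary theory survives only for scores whose entropy has alternating mixed differences. The Brier score, on which that theory was built, loses this property at three classes.

## References

Alhejji, M. A. and Smith, G. (2020). A tight uniform continuity bound for equivocation. *IEEE International Symposium on Information Theory*.

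Beygelzimer, A., Langford, J., Lifshits, Y., Sorkin, G. and Strehl, A. (2009). Conditional probability tree estimation analysis and algorithms. *Uncertainty in Artificial Intelligence*.

Brümmer, N. (2010). *Measuring, refining and calibrating speaker and language information extracted from speech*. PhD thesis, University of Stellenbosch.

Charpentier, A. and Fernandes Machado, A. (2026). Decomposing probabilistic scores: Reliability, information loss and uncertainty. arXiv:2603.15232.

Ehm, W., Gneiting, T., Jordan, A. and Krüger, F. (2016). Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings. *Journal of the Royal Statistical Society B* 78, 505–562.

Ferrer, L. and Ramos, D. (2024). Evaluating posterior probabilities: Decision theory, proper scoring rules, and calibration. arXiv:2408.02841.

Gentile, C. (2003). The robustness of the $p$-norm algorithms. *Machine Learning* 53, 265–299.

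Györfi, L., Linder, T. and Walk, H. (2023). Lossless transformations and excess risk bounds in statistical inference. *Entropy* 25, 1394.

Halmos, P. R. and Savage, L. J. (1949). Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Annals of Mathematical Statistics* 20, 225–241.

Kull, M. and Flach, P. (2014). Reliability maps: A tool to enhance probability estimates and improve classification accuracy. *ECML PKDD*.

Langford, J. (2010). Robust efficient conditional probability estimation. *Conference on Learning Theory*.

Langford, J. and Zadrozny, B. (2005). Estimating class membership probabilities using classifier learners. *AISTATS*.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics* 35, 1419–1455.

Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory* 64, 6967–6978.

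Maddison, C. J., Tarlow, D. and Minka, T. (2014). A* sampling. *Advances in Neural Information Processing Systems* 27.

Molchanov, I. (2008). Convex geometry of max-stable distributions. *Extremes* 11, 235–259.

Predd, J. B., Seiringer, R., Lieb, E. H., Osherson, D. N., Poor, H. V. and Kulkarni, S. R. (2009). Probabilistic coherence and proper scoring rules. *IEEE Transactions on Information Theory* 55, 4786–4792.

Ressel, P. (2013). Homogeneous distributions – and a spectral representation of classical mean values and stable tail dependence functions. *Journal of Multivariate Analysis* 117, 246–256.

Schervish, M. J. (1989). A general method for comparing probability assessors. *Annals of Statistics* 17, 1856–1879.

Tasche, D. (2021). Calibrating sufficiently. arXiv:2105.07283.

Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge University Press.

Wu, Y., Zhang, H. H. and Liu, Y. (2010). Robust model-free multiclass probability estimation. *Journal of the American Statistical Association* 105, 424–436.

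## A Proofs

### A.1 Proof of Theorem 3.2

**Part (i).** Let $Y$ be uniform. Let $Y'$ equal $Y$ with probability $1-\delta$ and be uniform on the other classes otherwise. Take $\mathcal G=\sigma(Y')$ and $\mathcal H=\sigma(Y,Y')$. The classifier $Y'$ has error rate $\delta$ under every prior, so the error gap is at most $\delta$. Since $\log(K/(K-1))\le\log(3/2)<1/2$,
$$GL_{\log}=\delta\log\frac{K-1}\delta-(1-\delta)\log(1-\delta)\ge\delta\log\frac K\delta-\frac\delta2.$$

**Part (ii).** The posterior will put about half of its mass on one class and spread the rest over a set of random size. The features carry additional information about the balance between the two parts. Any given weight vector can exploit this information for only a few of the possible sizes.

Let $\varepsilon=\sqrt{\min(1,\delta\log K)/50}$, so that $\varepsilon<1/3$. Let $n=\lfloor\log_2(K-1)\rfloor\ge1$. Make the following random choices.

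- The size $m$ is uniform on $\{1,2,4,\dots,2^{n-1}\}$.
- Given $m$, a class $s$ and two disjoint sets $T_1,T_2$ of $m$ other classes each are chosen uniformly. This is possible because $2m\le K-1$.
- $U$ is uniform on $[0,1]$ and $\zeta$ is a uniform random sign. Both are independent of each other and of the previous choices.

Let $q\in\Delta$ equal $U/m$ on $T_1$, $(1-U)/m$ on $T_2$, and zero elsewhere. Let $\mathcal H$ be generated by all these variables, and $\mathcal G$ by all except $\zeta$. Draw $Y$ according to
$$\Psi_{\mathcal H}=\frac{1+\zeta\varepsilon}2\,\mathbf e_s+\frac{1-\zeta\varepsilon}2\,q.$$
Then $\Psi_{\mathcal G}=(\mathbf e_s+q)/2$, and the priors are uniform by symmetry.

Coordinate $s$ alone gives $GL_2\ge\varepsilon^2/4$. With a reject option of cost $1/2$, the conditional Bayes risk at $p$ is $\min(1/2,\,1-\max_jp_j)$. It equals $1/2$ at $\Psi_{\mathcal G}$. At $\Psi_{\mathcal H}$ it is at most $1/2$, and it equals $(1-\varepsilon)/2$ when $\zeta=1$. Thus $R_{\mathcal G}-R_{\mathcal H}\ge\varepsilon/4$. These are the claimed lower bounds, because $4\sqrt{50}<29$.

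It remains to bound the error gap. Fix $c$ with $c\cdot\pi=1$, that is, $\sum_jc_j=K$. Put $u=c_s$ and $v=\max_jc_jq_j$. Using $\max(x,y)=(x+y+|x-y|)/2$ and averaging over $\zeta$, we obtain
$$E\big[\max_jc_j\Psi_{\mathcal H,j}\,\big|\,\mathcal G\big]-\max_jc_j\Psi_{\mathcal G,j}=\tfrac14\big(\varepsilon(u+v)-|u-v|\big)_+.\tag{8}$$
This vanishes if $u=0$. For $u>0$ it is at most $\frac{\varepsilon u}2\mathbf 1_{\{v\in J_u\}}$, where
$$J_u=\Big(u\,\frac{1-\varepsilon}{1+\varepsilon},\ u\,\frac{1+\varepsilon}{1-\varepsilon}\Big).$$
The interval $J_u$ lies to the right of $u/2$ and has length at most $9\varepsilon u/2$.

Given $s$ and $m$, a class $j\ne s$ belongs to $T_1\cup T_2$ with probability $2m/(K-1)$. In that case $c_jq_j$ is uniform on $[0,c_j/m]$. If $v\in J_u$, then $c_jq_j\in J_u$ for some such $j$. A union bound gives
$$P[v\in J_u\mid s,m]\le\sum_{j:\,c_j>mu/2}\frac{2m}{K-1}\cdot\frac{9\varepsilon u}2\cdot\frac m{c_j}.$$
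The sum of $m^2$ over the powers of two $m<2c_j/u$ is at most $16c_j^2/(3u^2)$. Therefore
$$\sum_mP[v\in J_u\mid s,m]\le\frac{48\,\varepsilon}{(K-1)\,u}\sum_jc_j\le\frac{72\,\varepsilon}u.$$
The size $m$ is independent of $s$ and takes $n$ equally likely values. Hence the expectation of (8), which is $L^*_{\mathcal G}(c)-L^*_{\mathcal H}(c)$, is at most $36\varepsilon^2/n$. Finally, $K\le2^{n+1}\le4^n$ implies
$$\operatorname{gap}(\mathcal G,\mathcal H)\le\frac{36\log4}{\log K}\,\varepsilon^2\le\frac{50\,\varepsilon^2}{\log K}\le\delta.\qquad∎$$

### A.2 Proof of Lemma 4.1

For $t>0$ put
$$\theta(t)=\int\psi\,\mathbf 1_{\{t\psi>a\}}\,dQ\in[0,1].$$
The set of points $(s,y)$ with $\psi(y)/\max(s,a)>1/t$ has intensity $t\theta(t)$. With $f(x)=1-e^{-x}$, the supremum therefore exceeds $1/t$ with probability $f(t\theta(t))$. Consequently
$$W_a(\psi)=\int_0^\infty f(t\theta(t))\,\frac{dt}{t^2}.$$
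Since $f(0)=0$ and $-1\le f''\le0$ on $[0,\infty)$, we have for $\theta\in[0,1]$
$$0\le f(t\theta)-\theta f(t)\le\tfrac12\theta(1-\theta)t^2.$$
By Tonelli's theorem, $\int_0^\infty(1-\theta(t))\,dt=a\,Q[\psi>0]\le a$. It follows that $W_a(\psi)$ exceeds
$$\int_0^\infty\theta(t)f(t)\,\frac{dt}{t^2}=\int_{\{\psi>0\}}\psi\,\lambda(a/\psi)\,dQ$$
by an amount in $[0,a/2]$. By (4), the last integral in turn exceeds $\int\psi\log\psi\,dQ+\kappa_a$ by an amount in $[0,a/2]$. ∎

### A.3 Proof of Theorem 3.3

Jensen's inequality gives $I_{\mathcal H}\le\log M$, and we may assume $I_{\mathcal G}<\infty$. Take the Poisson process of Lemma 4.1 independent of $\mathcal A$. For $\tau\ge a$, define $W_{a,\tau}(\psi)$ like $W_a(\psi)$, but using only the points with $s_i\le\tau$. An empty supremum is zero.

These finitely many points define a classification problem with outcomes $y_i$ and weights $w_i=1/\max(s_i,a)$. If an outcome occurs more than once, only its largest weight affects the maximum. So, given the points, the weighted accuracy for $\mathcal H$ exceeds that for $\mathcal G$ by at most $\delta\sum_iw_i$. The expected total weight is $\int_0^\tau ds/\max(s,a)=1+\log(\tau/a)$. Hence
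$$E[W_{a,\tau}(\psi_{\mathcal H})]-E[W_{a,\tau}(\psi_{\mathcal G})]\le\delta\big(1+\log(\tau/a)\big).\tag{9}$$

We next bound the effect of the points beyond $\tau$ for a fixed density $\psi$. Only finitely many points have a value $\psi(y_i)/\max(s_i,a)$ above any positive level, so the supremum is attained almost surely. In the notation of Appendix A.2, $t\theta(t)\ge t-a$. The probability that no point has a value above $\psi(y)/s$ is therefore at most $e^{a-s/\psi(y)}$.

For a Poisson process $\Pi$ with diffuse intensity $\nu$ and measurable $\phi\ge0$, the Mecke formula states that
$$E\sum_{x\in\Pi}\phi(x,\Pi\setminus\{x\})=\int E[\phi(x,\Pi)]\,\nu(dx)$$
(Last and Penrose, 2017, Chapter 4). We apply it to the values of those points beyond $\tau$ that attain the supremum. This gives
$$W_a(\psi)-W_{a,\tau}(\psi)\le\int_{\{\psi>0\}}\int_\tau^\infty\frac\psi s\,e^{a-s/\psi}\,ds\,dQ\le\frac{e^a}\tau\int\psi^2\,dQ.\tag{10}$$

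Combining Lemma 4.1, (9), (10) and $W_{a,\tau}\le W_a$, we obtain
$$I_{\mathcal H}-I_{\mathcal G}\le a+\delta\big(1+\log(\tau/a)\big)+\frac{e^aM}\tau.$$
Choose $a=\delta$ and $\tau=M/\delta$, and use $2+e<5$. ∎

### A.4 Proof of Lemma 4.3

For $p\ne0$, the variable $\min_j\xi_j/p_j^\alpha$ is exponential with rate $\|p\|_\alpha^\alpha$. Hence $\max_jp_j\xi_j^{-1/\alpha}$ has the distribution of $\|p\|_\alpha\,\xi_1^{-1/\alpha}$. Since $E[\xi_1^{-1/\alpha}]=\Gamma(1-1/\alpha)$, the measure $\mu_F$ is a weight law and $V_{\mu_F}=\|\cdot\|_\alpha$.

Fix $p\in\Delta^\circ$ and a vector $v$ with $\sum_jv_j=0$. Put
$$N=\|p\|_\alpha,\quad w_j=\frac{p_j^\alpha}{N^\alpha},\quad f_j=\frac{v_j}{p_j},\quad\bar f=\sum_jw_jf_j,\quad\sigma^2=\sum_jw_j(f_j-\bar f)^2.$$
Direct differentiation shows that the second derivative of $\|\cdot\|_\alpha$ at $p$ in direction $v$ is
$$(\alpha-1)N\sigma^2=N\sigma^2/\log K.$$

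Because $\sum_jp_jf_j=0$, we have $|\bar f|\le\sum_jp_j|f_j-\bar f|$. Thus $\|v\|_1\le2\sum_jp_j|f_j-\bar f|$, and the Cauchy–Schwarz inequality yields
$$\|v\|_1^2\le4\sigma^2\sum_j\frac{p_j^2}{w_j}=4\sigma^2N^\alpha\sum_jp_j^{2-\alpha}\le4\sigma^2N^\alpha K^{\alpha-1}\le4eN\sigma^2.$$
Here we used $1<\alpha<2$, $N\le1$ and $K^{\alpha-1}=e$.

So the second derivative is at least $\|v\|_1^2/(4e\log K)$. Taylor's formula and the identity $q\cdot\nabla V_{\mu_F}(q)=\|q\|_\alpha$ give (6) for $p,q\in\Delta^\circ$. Both sides of (6) are continuous on $\Delta\times\Delta$, which completes the proof. ∎

### A.5 Proof of Proposition 4.6

Fix $\omega$ and put $p=\Psi_{\mathcal H}(\omega)$. Until the last step, probabilities refer to the variables $\xi_j$ that generate the weights. Write $h=h(c,\omega)$ and
$$\rho=\lambda\big(V_{\mu_a}(p)-p\cdot g(\omega)\big).$$

Let $T$ and $T'$ be the smallest and second smallest of the numbers $\xi_j/p_j\in(0,\infty]$. Let $J$ be the index of the smallest. Then $J$ has distribution $p$ and $T$ is standard exponential. Given $(J,T)$, the difference $T'-T$ is exponential with rate $1-p_J\le1$, where rate zero means $T'=\infty$.

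Let $\eta>0$. If $1/T-1/T'\le\eta$ and $T\le1/(2\eta)$, then $T'-T\le2\eta T^2$. Hence
$$P[1/T-1/T'\le\eta]\le P[T>1/(2\eta)]+2\eta\,E[T^2]\le6\eta.$$

With probability at least $1-a$, all $\xi_j$ are at least $a/K$. On this event $\lambda c_jp_j=p_j/\xi_j$, and $h\ne J$ implies
$$\lambda\big(\max_jc_jp_j-c_hp_h\big)\ge1/T-1/T'.$$
The left-hand side is always non-negative and has mean $\rho$. By Markov's inequality, $P[h\ne J]\le a+6\eta+\rho/\eta$. Optimising over $\eta$ gives
$$P[h\ne J]\le a+2\sqrt{6\rho}.$$

Let $\bar z$ be the distribution of $h$. The positive and negative parts of $\bar z-p$ each have $\ell_1$-norm at most $P[h\ne J]$. Therefore
$$\|\bar z-p\|_2^2\le2\big(a+2\sqrt{6\rho}\big)^2\le4a^2+96\rho.$$
The vector $Z$ is the empirical distribution of $m$ independent draws from $\bar z$. So it has mean $\bar z$, and $E\|Z-\bar z\|_2^2\le1/m$.

Add the two terms and integrate over $\omega$. The claim follows from $E[\rho]=\lambda r$, $a^2=1/m$ and $\lambda\le1+\log(K\sqrt m)$. ∎

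### A.6 Proof of Theorem 5.2

We begin with three facts about the functions $B_c$.

First, $B_c$ is non-decreasing in each coordinate. So $0\le B_c(p)\le1-\max_jc_j$ for $c,p\in\Delta$. By dominated convergence, for any mixing measure $\mu$ the function
$$F_\mu(p)=\int B_c(p)\,\mu(dc)$$
is continuous on $\Delta$. It vanishes at the vertices.

Second, for every measurable $h$ and every $p$,
$$\sum_jp_j\ell_\mu(h,j)\ge F_\mu(p),\quad\text{with equality for }h=h_p.\tag{11}$$
In particular, $\ell_\mu(h_q,j)$ is finite for $q\in\Delta^\circ$.

Third, for $|I|\ge2$ define the *box*
$$A(I,t,x)=\prod_{j\in I}[x_j,x_j+t_j)\times\prod_{j\notin I}[x_j,\infty]\subset[0,\infty]^K.$$
The operator $D_{I,t}$ annihilates affine functions, and
$$\max_jc_jx_j=\int_0^\infty\Big(1-\prod_j\mathbf 1_{\{c_jx_j\le s\}}\Big)\,ds.$$
Writing $s/c=(s/c_j)_j$ with $s/0=\infty$, we obtain
$$D_{I,t}B_c(x)=\int_0^\infty\mathbf 1_{A(I,t,x)}(s/c)\,ds\ge0.\tag{12}$$

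**(i) ⇒ (ii).** By continuity we may assume that all coordinates of $x$ are positive. Put $x^J=x+\sum_{j\in J}t_j\mathbf e_j$ for $J\subset I$. Since $|I|\ge2$, the sums of $x^J$ over the even and over the odd subsets of $I$ are the same vector $w$.

Let $Y$ have distribution $w/\|w\|_1$. Given $Y=j$, draw independently an even and an odd subset of $I$, choosing $J$ with probability $x^J_j/w_j$ in each case. Let $\mathcal G$ be generated by the even subset and $\mathcal H$ by the odd one. For every positively homogeneous function $\phi$,
$$E[\phi(\Psi_{\mathcal G})]-E[\phi(\Psi_{\mathcal H})]=D_{I,t}\phi(x)/\|w\|_1.$$
Taking $\phi=B_c$ and using (12) shows that $L^*_{\mathcal H}\le L^*_{\mathcal G}$. Taking $\phi=F$ and using (i) gives (ii).

**(ii) ⇒ (iii).** Let $\mathbb U$ be the set of points of $[0,\infty]^K$ with at least two finite coordinates. The boxes and the empty set form a semiring that generates the Borel $\sigma$-field of $\mathbb U$. Define
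$$\Lambda(A(I,t,x))=D_{I,t}F(x)\ge0.$$

This set function is additive when a box is cut in one coordinate. For a bounded side the differences telescope. For a side $k\notin I$, additivity is the identity
$$D_{I,t}F(x)=D_{I\cup\{k\},(t,t_k)}F(x)+D_{I,t}F(x+t_k\mathbf e_k).$$
Passing to a common grid shows that $\Lambda$ is finitely additive.

By continuity of $F$, the value of a box changes arbitrarily little if we slightly lower its finite right endpoints, or its positive left endpoints. The first operation gives a box whose closure is a compact subset of the original box. The second gives a box whose interior in $[0,\infty]^K$ contains the original box. The usual compactness argument shows that $\Lambda$ is countably additive. It therefore extends uniquely to a $\sigma$-finite Borel measure on $\mathbb U$.

Continuity of $F$ also implies that $\Lambda$ does not charge the sets $\{u_j=0\}$. Homogeneity of $F$ implies $\Lambda(\theta A)=\theta\Lambda(A)$ for all Borel sets $A$ and $\theta>0$.

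Each $u\in\mathbb U$ with positive coordinates can be written uniquely as $u=s/c$, where $s=(\sum_j1/u_j)^{-1}$ and $c\in\Delta$ is not a vertex. Define
$$\mu(C)=\Lambda(\{s\le1,\ c\in C\}).$$
For each $\eta>0$, this measure is finite on the set of $c$ with at least two coordinates above $\eta$. By homogeneity, $\Lambda$ is the image of $ds\otimes\mu$ under $(s,c)\mapsto s/c$.

For $p\in(0,\infty)^K$ let $N_p(u)=\#\{j:u_j<p_j\}$. Since $F$ vanishes on the coordinate axes, Möbius inversion gives
$$F(p)=\sum_{|I|\ge2}(-1)^{|I|}\Lambda(\{u_j<p_j\text{ for all }j\in I\})=\int(N_p-1)_+\,d\Lambda.$$
Moreover, $\int_0^\infty(N_p(s/c)-1)_+\,ds=B_c(p)$. Hence $F(p)=\int B_c(p)\,\mu(dc)$. The choice $p=(1,\dots,1)$ shows that $\mu$ is a mixing measure, and so $F=F_\mu$.

By propriety, $x\mapsto S(x/\|x\|_1,\cdot)$ is a continuous selection of supergradients of the concave function $F$ on $(0,\infty)^K$. Thus $F$ is differentiable there. By (11), $\ell_\mu(h_q,\cdot)$ is also a supergradient at $q\in\Delta^\circ$. The two vectors coincide, which is (iii).

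**(iii) ⇒ (i), and uniqueness.** By (11), $F=F_\mu$ on $\Delta^\circ$, and by continuity on all of $\Delta$. Tonelli's theorem gives
$$E[F(\Psi_{\mathcal H})]=\int L^*_{\mathcal H}(c)\,\mu(dc),$$
and likewise for $\mathcal G$. This proves (i). By (12), $F$ determines the image of $ds\otimes\mu$ on all boxes, and hence it determines $\mu$.

**(iii) ⇒ (iv).** Put $\ell_j=\ell_\mu(h,j)$. We need $z\in\Delta$ with $S(z,j)\le\ell_j$ for all $j$. Let $I=\{j:\ell_j<\infty\}$. If $I$ is empty, any $z$ will do.

Otherwise let $\Delta_I$ be the face of $\Delta$ spanned by the vertices $\mathbf e_j$, $j\in I$. By lower semicontinuity the sets
$$C_j=\{z\in\Delta_I:S(z,j)\le\ell_j\},\qquad j\in I,$$
are closed. By (11), every $z\in\Delta_I$ satisfies $\sum_{j\in I}z_j(S(z,j)-\ell_j)\le0$. So $z$ belongs to $C_j$ for some $j$ with $z_j>0$. The Knaster–Kuratowski–Mazurkiewicz lemma states that closed subsets of a simplex with this covering property have a common point. Any such point is the required $z$.

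**(iv) ⇒ (iii).** Fix $q\in\Delta^\circ$ and apply (iv) with $h=h_q$. Using $q$ as the benchmark gives $S(z,j)\le S(q,j)$ for all $j$. Strict propriety forces $z=q$. Using any other benchmark $q'\in\Delta^\circ$ then gives
$$S(q,j)-\ell_\mu(h_q,j)\le S(q',j)-\ell_\mu(h_{q'},j).$$
Exchanging $q$ and $q'$ shows that this difference is a constant $b_j$. By (11), $F(q)-F_\mu(q)=b\cdot q$ on $\Delta^\circ$, and by continuity on $\Delta$. Both $F$ and $F_\mu$ vanish at the vertices, so $b=0$. ∎
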